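# Minimax estimation of regression derivatives from biased data when the weight vanishes on a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the $m$th derivative of a regression function from biased data on the unit square. The weight $w(x,y)$ is known and may vanish. The unobserved joint density has Hölder–Zygmund smoothness $s>m$, and the design density is unknown and bounded below. For every doubling weight and every $1<p<\infty$, we determine the minimax $\mathbb L^p$ risk up to constants. It is attained by combining two linear wavelet estimators. When $w$ behaves like a power of the distance to a curve having finite-order contact with vertical lines, we compute the rate, including logarithmic factors. There are three regimes, one of which is governed by the vertical tangents of the curve.

**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Biased data, Derivative estimation, Doubling weights, Minimax rates, Wavelets.

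## 1. Problem statement

Let $(U,V)$ have an unknown density $g$ on $S=[0,1]^2$. The data are $n$ independent pairs $(X_i,Y_i)$ with density
$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\int_S wg,$$
where $w\ge 0$ is known and $\mu$ is not. We want to estimate the $m$th derivatives, $m\ge0$, of
$$\varphi(x)=\mathbb E(V\mid U=x)\qquad\text{and}\qquad h(x)=\int_0^1g(x,y)\,dy .$$

Kernel and local polynomial estimators of $\varphi$ were studied by Ahmad (1995), Cristóbal and Alcalá (2000) and Wu (2000), and wavelet estimators by Chesneau and Shirazi (2014). Chaubey, Chesneau and Navarro (2017) bounded the $\mathbb L^p$ risk for $\varphi^{(m)}$ and for $h$. Kou and Chesneau (2022) treated derivatives with thresholding and dependent data. These derivative estimators divide by $w(X_i,Y_i)$, and their analysis keeps $w$ away from zero. The weight then affects only the constants.

Now $w$ is a function of two variables, whereas $\varphi$ and $h$ come from integrating $g$ along vertical lines. *Does it matter how the zeros of $w$ are placed relative to these lines?*

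It does, and the $\mathbb L^p$ risk of Chaubey *et al.* (2017) detects it. Suppose that $g$ has smoothness $2$ and $m=0$. The weights $(y-x^2)^2$ and $(x-y^2)^2$ are mirror images, so no integrability condition on $1/w$ over $S$ distinguishes them. For the first, the minimax rate in $\mathbb L^p$ norm is $n^{-3/8}$ for all $1<p<\infty$. For the second, it is $n^{-3/8}$ when $1<p<16/5$, and it slows to $n^{-1/3-2/(15p)}$ when $p>16/5$.

We prove three results, for $1<p<\infty$, for $g$ of smoothness $s>m$, and for $h$ unknown and bounded below. The first is a nonasymptotic formula for the order of the minimax risk, valid for every doubling weight. The second expresses it through the vertical sections of neighbourhoods of a porous set $Z$, when $w\asymp\operatorname{dist}(\cdot,Z)^a$. The third gives the explicit rate when $Z$ is a curve with finite-order vertical contact. Unlike Chaubey *et al.* (2017), we assume that the response is bounded and that $g$ itself is smooth. This smoothness lets us interpolate across the zeros of $w$.

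The closest minimax results we know of concern ordinary regression with a vanishing design density. See Gaïffas (2005), Antoniadis *et al.* (2014) and, for doubling designs, Schmidt-Hieber and Zamolodtchikov (2024). In our model these correspond to weights depending on $x$ alone. Efromovich (2004) found sharp constants for biased density estimation in a regime where the rate is unchanged. Khan and Tamer (2010) showed that large inverse weights can slow the estimation of scalar parameters.

Our proofs borrow three ideas: the modulus of continuity for linear functionals (Donoho, 1994), piecewise polynomials orthogonalized against a weight (Rahm *et al.*, 2021), and Assouad's method (Tsybakov, 2009).

Section 2 collects the tools, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

We fix an integer $m\ge0$ and reals $s>m$ and $1<p<\infty$. The norm of $\mathbb L^p([0,1])$ is $\|\cdot\|_p$. We write $A\asymp B$ when $A/B$ lies between two positive constants. Let $\mathcal P$ be the space of polynomials in $(x,y)$ of degree at most $\lfloor s\rfloor$. A dyadic interval or square has *level* $j$ if its side is $2^{-j}$.

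### 2.1. Wavelet basis

We use the orthonormal basis of Cohen *et al.* (1993) on $[0,1]$, with coarsest level $\tau\ge1$. Its elements are taken of class $\mathcal C^{\lfloor s\rfloor+1}$, and its wavelets are orthogonal to polynomials of degree at most $\lfloor s\rfloor$.

An index $\lambda$ designates a wavelet or one of the scaling functions of level $\tau$. It has a level $j=j(\lambda)$ and a dyadic interval $I_\lambda$ of that level. Each interval carries at most two indices. We denote by $\psi_\lambda$ the basis function multiplied by $2^{-j/2}$. Thus
$$F=\sum_\lambda c_\lambda(F)\psi_\lambda,\qquad c_\lambda(F)=2^j\int_0^1F\psi_\lambda,\qquad \|\psi_\lambda^{(l)}\|_\infty\le C2^{jl}\quad(l\le\lfloor s\rfloor+1).$$
The support of $\psi_\lambda$ lies in an interval $I^*_\lambda\supset I_\lambda$ made of a bounded number of dyadic intervals of level $j$.

**Lemma 2.1.** *We have*
$$\sum_{l=0}^m\|F^{(l)}\|_p\asymp\Big\|\Big(\sum_\lambda4^{j(\lambda)m}c_\lambda(F)^2\mathbf 1_{I_\lambda}\Big)^{1/2}\Big\|_p .$$

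This is the wavelet characterization of Sobolev spaces (Meyer, 1992, Chapter 6). The statement on the line covers the interior wavelets. There are boundedly many boundary wavelets per level, and Hardy's inequality controls their contribution in both directions.

### 2.2. Besov balls

For a function $u$ on $S$, set
$$\|u\|_{(s)}=\sup_S|u|+\sup_Q\ \ell(Q)^{-s}\inf_{P\in\mathcal P}\sup_Q|u-P|,$$
where $Q$ runs over all axis-parallel squares in $S$ and $\ell(Q)$ is the side of $Q$. This is a norm of the Besov space $B^s_{\infty,\infty}(S)$, which is the Hölder space when $s$ is not an integer (Triebel, 1992).

### 2.3. Columns of dyadic squares

Write $w(E)=\int_Ew$. For a family $\mathcal F$ of dyadic squares of common side $\ell$, define
$$v(\mathcal F)=\max\Big\{\ell\sum_{Q\in\mathcal F}\theta_Q:\ 0\le\theta_Q\le\ell^s,\ \ n\sum_{Q\in\mathcal F}\theta_Q^2\,w(Q)\le1\Big\}.\tag{2.1}$$
One can think of $\theta_Q$ as the height of a bump added to $g$ on $Q$. The first constraint preserves smoothness, and the second keeps the bumps jointly undetectable.

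The *column* $\mathcal C(I)$ of a dyadic interval $I$ is the family of dyadic squares $I\times J$. If $I$ has level $j$, we put
$$e_j(x)=v(\mathcal C(I)),\qquad x\in I .$$

The next lemma selects the squares on which the data will be used.

**Lemma 2.2.** *Suppose that $w(Q)>0$ for all $Q\in\mathcal F$. If $n\ell^{2s}\sum_{\mathcal F}w(Q)\le1$, let $\mathcal A(\mathcal F)=\emptyset$. Otherwise, choose $\zeta>0$ so that $\theta_Q=\min\{\ell^s,\zeta/(nw(Q))\}$ satisfies $n\sum_{\mathcal F}\theta_Q^2w(Q)=1$, and let $\mathcal A(\mathcal F)=\{Q:\theta_Q<\ell^s\}$. Then each of*
$$\ell^{s+1}\operatorname{Card}(\mathcal F\setminus\mathcal A(\mathcal F)),\qquad \ell\Big(\sum_{\mathcal A(\mathcal F)}\frac1{nw(Q)}\Big)^{1/2},\qquad \ell\max_{\mathcal A(\mathcal F)}\frac1{nw(Q)}$$
*is at most $v(\mathcal F)$, an empty maximum being zero.*

## 3. Results

We consider in turn:

1. general doubling weights,
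2. weights vanishing on a porous set,
3. weights vanishing on a curve.

### 3.1. Assumptions

Rescaling $w$ does not change $f$, so we take $w(S)=1$. Two assumptions are in force throughout.

- The weight is *doubling*. There is $C_0\ge1$ such that
$$w(Q)\le C_0\,w(Q')\tag{3.1}$$
whenever $Q$ and $Q'$ are dyadic squares of the same level whose closures meet.
- For a given $M\ge3$, the density $g$ belongs to
$$\mathcal G=\{\text{densities } g \text{ on } S:\ \|g\|_{(s)}\le M,\ \inf h\ge1/M\}.\tag{3.2}$$

Condition (3.1) allows $w$ to vanish, to be unbounded and to be discontinuous. Define $D\ge 2$ by $2^D=4C_0$. If $\widetilde Q$ is the dyadic square $k$ levels above $Q$, then
$$w(\widetilde Q)\le2^{Dk}w(Q).\tag{3.3}$$
In particular, every dyadic square has positive weight.

### 3.2. Estimation of $\varphi^{(m)}$ and $h^{(m)}$ for a doubling weight

Put $A=\varphi h/\mu$ and $B=h/\mu$, so that $\varphi=A/B$ and $h=B/\int B$. Both have the form $\int_0^1\chi(y)g(x,y)\,dy/\mu$, with $\chi(y)=y$ for $A$ and $\chi(y)=1$ for $B$.

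**Lemma 3.1.** *There is a constant $C_1$ such that, for all $g\in\mathcal G$, we have $B\ge1/C_1$ and $|A^{(l)}|,|B^{(l)}|\le C_1$ for $0\le l\le m$.*

For each dyadic square $Q$, let $(P_{Q,l})_l$ be a basis of $\mathcal P$ that is orthonormal in $\mathbb L^2(Q,w)$. Set $\Pi_j(z,z')=\sum_lP_{Q,l}(z)P_{Q,l}(z')$ if $z$ and $z'$ lie in the same square $Q$ of level $j$. Otherwise set $\Pi_j(z,z')=0$.

Fix $\lambda$ of level $j$ and let $\Psi(x,y)=2^j\psi_\lambda(x)\chi(y)$. Let $\mathcal F_{\lambda,0}=\mathcal C(I_\lambda)$. For $r\ge1$, let $\mathcal F_{\lambda,r}$ consist of the squares of level $j+r$ in $I_\lambda^*\times[0,1]$. Define
$$K_Q(z')=\begin{cases}\displaystyle\int_{I_\lambda^*\times J}\Psi(z)\,\Pi_j(z,z')\,dz,& Q=I_\lambda\times J\in\mathcal F_{\lambda,0},\\[3mm] \displaystyle\int_Q\Psi(z)\,(\Pi_{j+r}-\Pi_{j+r-1})(z,z')\,dz,&Q\in\mathcal F_{\lambda,r},\ r\ge1,\end{cases}$$
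and
$$\hat c_\lambda=\frac1n\sum_{i=1}^n\ \sum_{r\ge0}\ \sum_{Q\in\mathcal A(\mathcal F_{\lambda,r})}K_Q(X_i,Y_i).\tag{3.4}$$
The two choices of $\chi$ give linear wavelet estimators $\hat A$ and $\hat B$ of the form $\sum_\lambda\hat c_\lambda\psi_\lambda$. All the sums are finite, because no square with $n\ell(Q)^{2s}\le1$ is selected. There is no division by $w(X_i,Y_i)$.

**Proposition 3.1.** *Let $\gamma\ge2$, and let $c_\lambda$ be $c_\lambda(A)$ or $c_\lambda(B)$, according to the choice of $\chi$. Uniformly in $g\in\mathcal G$, $\lambda$ and $n$,*
$$\big(\mathbb E|\hat c_\lambda-c_\lambda|^\gamma\big)^{1/\gamma}\le C\sum_{r\ge0}2^{-r}v(\mathcal F_{\lambda,r}).$$

Truncate the values of $\hat A^{(l)}$ and $\hat B^{(l)}$, $l\le m$, to $[-C_1,C_1]$. Truncate those of $\hat B$ and $\int\hat B$ to $[1/C_1,C_1]$. We define $\hat\varphi^{(m)}$ by substituting these values in the quotient rule for $(A/B)^{(m)}$, and $\hat h^{(m)}$ by substituting them in $B^{(m)}/\int B$. Neither estimator depends on $p$.

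**Theorem 3.1.** *Let $s>m$ and $1<p<\infty$, and assume (3.1). Set*
$$R_n=\Big\|\Big(\sum_{j\ge0}4^{jm}e_j^2\Big)^{1/2}\Big\|_p .$$
*Then, for all $n\ge1$,*
$$cR_n^p\le\inf_T\sup_{g\in\mathcal G}\mathbb E\|T-\varphi^{(m)}\|_p^p\le\sup_{g\in\mathcal G}\mathbb E\|\hat\varphi^{(m)}-\varphi^{(m)}\|_p^p\le CR_n^p,$$
*where the infimum is over all estimators. The same holds for $h^{(m)}$ and $\hat h^{(m)}$. The positive constants $c$ and $C$ depend only on $s,m,p,M,C_0$ and the basis.*

**Remark 3.1.** If $w\asymp1$, then $e_j\asymp\min\{2^{-js},(2^j/n)^{1/2}\}$. We recover the classical rate $R_n\asymp n^{-\kappa_0}$ of Stone (1982), where
$$\kappa_0=\frac{s-m}{2s+1}.$$
This is also the rate that Chaubey *et al.* (2017) obtain for known $h$. Their smoothness index refers to $\varphi^{(m)}$ and equals $s-m$ in our notation.

### 3.3. Estimation when $w$ vanishes on a porous set

Distances are measured in the maximum norm. A nonempty closed set $Z\subset S$ is *porous* if, for some $c>0$, every dyadic square $Q$ contains a point at distance at least $c\,\ell(Q)$ from $Z$. We now suppose that
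$$w\asymp\operatorname{dist}(\cdot,Z)^a,\qquad a>0.\tag{3.5}$$
From here on, constants may also depend on $Z$, on $a$ and on the constants in (3.5). For $t\in\mathcal T=\{1,\frac12,\frac14,\dots\}$, define
$$L_t(x)=\big|\{y\in[0,1]:\operatorname{dist}((x,y),Z)\le t\}\big|,\qquad F_t(L)=\min\big\{Lt^{s-m},\ L^{1-\kappa_0}(nt^a)^{-\kappa_0}\big\}.$$

**Theorem 3.2.** *If $Z$ is porous and (3.5) holds, then $w$ is doubling and*
$$R_n\asymp\Big\|\Big(\sum_{t\in\mathcal T}F_t(L_t)^2\Big)^{1/2}\Big\|_p .$$

We call $Z$ *$d$-regular* if it is the support of a measure $\sigma$ giving mass $\asymp t^d$ to every ball of radius $t\le1$ centred on $Z$. Let $\nu$ denote the projection of $\sigma$ on the $x$-axis.

**Corollary 3.1.** *Assume (3.5), where $Z$ is $d$-regular, $1\le d<2$, and $\nu$ has a density in $\mathbb L^p$. Let*
$$\kappa_*=\frac{s-m+2-d}{2s+a+3-d}.$$
*For $n\ge2$, we have $R_n\asymp n^{-\min(\kappa_0,\kappa_*)}$ if $\kappa_*\ne\kappa_0$, and $R_n\asymp n^{-\kappa_0}\sqrt{\log n}$ if $\kappa_*=\kappa_0$.*

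**Remark 3.2.** If $d>1$, then $\iint|z-z'|^{-1}d\sigma(z)\,d\sigma(z')<\infty$. Hence almost every projection of $\sigma$ has a density in $\mathbb L^2$ (Mattila, 1995, Theorem 9.7). For $1<p\le2$, Corollary 3.1 therefore applies to almost every rotation of any $d$-regular set, $1<d<2$, lying in the disc inscribed in $S$.

### 3.4. Estimation when $w$ vanishes on a curve

An *arc of order* $k\in[1,\infty)$ is a $\mathcal C^1$ arc $(x(u),y(u))_{0\le u\le u_0}$ in $S$, of positive length and unit speed, such that $|x'(u)|\asymp u^{k-1}$. An arc of order $1$ has no vertical tangent. An arc of order $k>1$ starts with a contact of order $k$ with a vertical line.

For example, a circle consists of four arcs of order $2$. Every compact regular analytic arc other than a vertical segment is a finite union of arcs of finite order.

**Theorem 3.3.** *Let $s>m$ and $1<p<\infty$. Assume (3.5), where $Z$ is a finite union of arcs of finite order, the largest order being $k$. Define*
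$$\kappa_1=\frac{s-m+1}{2s+a+2},\qquad \kappa_2=\frac{s-m+1/k+1/p}{2s+a+1+1/k},\qquad\kappa=\min(\kappa_0,\kappa_1,\kappa_2),$$
$$\rho=\frac12\,\mathbf 1_{\{\kappa_0=\kappa_1=\kappa\}}+\frac1p\,\mathbf 1_{\{\kappa_2=\min(\kappa_0,\kappa_1)\}}.$$
*Then, for $n\ge2$,*
$$\inf_T\sup_{g\in\mathcal G}\big(\mathbb E\|T-\varphi^{(m)}\|_p^p\big)^{1/p}\asymp n^{-\kappa}(\log n)^\rho .$$
*The same holds for $h^{(m)}$.*

The exponent $\kappa_0$ comes from the region away from the curve, $\kappa_1$ from its non-vertical part, and $\kappa_2$ from its vertical tangents. We have $\kappa_1<\kappa_0$ exactly when $a>(s+m+1)/(s-m)$. For $k>1$, we have $\kappa_2<\kappa_1$ exactly when
$$p>\frac k{k-1}\cdot\frac{2s+a+2}{s+m+a+1}.$$
The example of Section 1 is the case $s=a=2$, $m=0$, with $k=1$ and $k=2$.

**Remark 3.3.** The size-biased weights $w\asymp y^a$ have $k=1$. Length bias ($a=1$) never changes the rate on $\mathcal G$, although $1/w(X_1,Y_1)$ has infinite variance whenever $g$ is positive on $S$. Area bias ($a=2$) leaves the rate unchanged if $s<3m+1$. It costs $\sqrt{\log n}$ if $s=3m+1$, and a power of $n$ if $s>3m+1$.

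**Remark 3.4.** The estimators use $s$ and $M$, and we do not study adaptation. The lower bounds are for unknown $h$.

## 4. Proofs

The letters $c$ and $C$ stand for positive constants that may vary between occurrences. They never depend on $n$, on $g$, or on a level or location.

**Proof of Lemma 2.2.** In the first case, $\theta_Q=\ell^s$ is feasible in (2.1), which gives the claim.

In the second case, $\zeta$ exists by continuity and $(\theta_Q)$ is feasible. The first bound follows because $\theta_Q=\ell^s$ outside $\mathcal A(\mathcal F)$. Since $n\theta_Qw(Q)\le\zeta$, we have $1\le\zeta\sum\theta_Q$, so $\ell/\zeta\le v(\mathcal F)$. On $\mathcal A(\mathcal F)$ we have $1/(nw(Q))=\theta_Q/\zeta\le1/\zeta$, and
$$\sum_{\mathcal A(\mathcal F)}\frac1{nw(Q)}=\zeta^{-2}\sum_{\mathcal A(\mathcal F)}n\theta_Q^2w(Q)\le\zeta^{-2}.$$
This gives the other two bounds. $\square$

**Proof of Lemma 3.1.** By equivalence of norms on $\mathcal P$, we have $\sup_Q|\nabla P|\le C\ell(Q)^{-1}\sup_Q|P|$. Thus $|P|\ge\frac12\sup_Q|P|$ on some dyadic square a fixed number of levels below $Q$. By (3.3),
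$$w(Q)\sup_QP^2\le C\int_QP^2w .$$
Applied to the $P_{Q,l}$, this gives
$$|\Pi_j(z,z')|\le C/w(Q),\qquad z,z'\in Q .\tag{4.1}$$
The operator $\Pi_ju(z)=\int\Pi_j(z,z')u(z')w(z')\,dz'$ is therefore bounded in the supremum norm on each square. It also reproduces $\mathcal P$, so
$$\sup_S|u-\Pi_ju|\le C2^{-js}\|u\|_{(s)} .\tag{4.2}$$

Clearly $\mu\le M$. By (3.3), (4.1) and (4.2), we also have $1\le\sup g\le C2^{Dj}\mu+CM2^{-js}$. Taking $j$ large and fixed gives $\mu\ge c$. Hence $B\ge M^{-2}$, and $u=g/\mu$ satisfies $\|u\|_{(s)}\le C$ and $f=wu$.

Let $J$ be a dyadic interval of level $j=j(\lambda)$. We claim that
$$\Big|\int_{I_\lambda^*\times J}\Psi u\Big|\le C2^{-j(s+1)}.\tag{4.3}$$
For a scaling function this is trivial, since $j=\tau$. For a wavelet, the rectangle lies in a square of side at most $C2^{-j}$. There $u$ is within $C2^{-js}$ of some $P\in\mathcal P$, and $\int\psi_\lambda(x)P(x,y)\,dx=0$. This proves (4.3).

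Summing over $J$ gives $|c_\lambda(A)|,|c_\lambda(B)|\le C2^{-js}$. Since $s>m$, both wavelet series can be differentiated $m$ times, with uniformly bounded sums. $\square$

**Proof of Proposition 3.1.** We use the following consequence of the inequality of Rosenthal (1970). For bounded i.i.d. variables $\xi_i$ and $\gamma\ge2$,
$$\Big(\mathbb E\Big|\frac1n\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|^\gamma\Big)^{1/\gamma}\le C\Big(\sqrt{\frac{\mathbb E\xi_1^2}n}+\frac{\|\xi_1\|_\infty}n\Big).\tag{4.4}$$

Let $u=g/\mu$ and $k_Q=\mathbb EK_Q(X_1,Y_1)$. Since $f=wu$,
$$k_Q=\int_{I^*_\lambda\times J}\Psi\,\Pi_ju\quad(r=0),\qquad k_Q=\int_Q\Psi\,(\Pi_{j+r}u-\Pi_{j+r-1}u)\quad(r\ge1).$$
By telescoping and (4.2), $\sum_r\sum_{\mathcal F_{\lambda,r}}k_Q=\int\Psi u=c_\lambda$. Writing $\mathcal A_r=\mathcal A(\mathcal F_{\lambda,r})$, we obtain $\hat c_\lambda-c_\lambda=\sum_r(V_r-W_r)$, where
$$V_r=\frac1n\sum_{i=1}^n\sum_{Q\in\mathcal A_r}\big(K_Q(X_i,Y_i)-k_Q\big),\qquad W_r=\sum_{Q\in\mathcal F_{\lambda,r}\setminus\mathcal A_r}k_Q .$$
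Fix $r$ and put $\ell=2^{-j-r}$. The integral of $|\Psi|$ over the domain defining $K_Q$ is at most $C2^j\ell^2=C2^{-r}\ell$.

*Upper bound for $W_r$.* By (4.2), together with (4.3) when $r=0$, we have $|k_Q|\le C2^{-r}\ell^{s+1}$. Lemma 2.2 gives $|W_r|\le C2^{-r}v(\mathcal F_{\lambda,r})$.

*Upper bound for $V_r$.* The function $K_Q$ is supported in $I^*_\lambda\times J$ if $r=0$, and in the parent of $Q$ if $r\ge1$. These sets have weight at most $Cw(Q)$, and each point lies in at most four of them. By (4.1) and doubling, $|K_Q|\le C2^{-r}\ell/w(Q)$. Since $f\le Cw$, the variable $\xi_1=\sum_{\mathcal A_r}K_Q(X_1,Y_1)$ satisfies
$$\mathbb E\xi_1^2\le C(2^{-r}\ell)^2\sum_{\mathcal A_r}\frac1{w(Q)},\qquad\|\xi_1\|_\infty\le C2^{-r}\ell\max_{\mathcal A_r}\frac1{w(Q)} .$$
By (4.4) and Lemma 2.2, $(\mathbb E|V_r|^\gamma)^{1/\gamma}\le C2^{-r}v(\mathcal F_{\lambda,r})$.

Minkowski's inequality completes the proof. $\square$

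**Proof of Theorem 3.1.** Fix $1<q<\min(p,2)$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $[0,1]$, and let $\mathcal M_qG=(\mathcal M|G|^q)^{1/q}$. The inequality of Fefferman and Stein (1971), applied in $\mathbb L^{p/q}(\ell^{2/q})$, reads
$$\Big\|\Big(\sum_j(\mathcal M_qG_j)^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_jG_j^2\Big)^{1/2}\Big\|_p .\tag{4.5}$$
The next lemma shows that the effect of fine squares on a coarse coefficient decays geometrically. This is what prevents a logarithmic loss.

**Lemma 4.1.** *Let $k_r=\lfloor r/(4s+2D)\rfloor$, so that $k_r\le r$. There is $\eta>0$ such that, for $\lambda$ of level $j$, $r\ge0$ and $x\in I_\lambda$,*
$$2^{-r}v(\mathcal F_{\lambda,r})\le C2^{-\eta r}\big(\mathcal M_qe_{j+r}(x)+\mathcal M_qe_{j+r-k_r}(x)\big).$$

*Proof.* For $r=0$, the left side is $e_j(x)$. Let $r\ge1$ and $\ell=2^{-j-r}$, and let $(\theta_Q)$ attain $v(\mathcal F_{\lambda,r})$. For each $I\subset I_\lambda^*$ of level $j+r$, put
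$$a_I=\ell\sum_{\mathcal C(I)}\theta_Q,\qquad b_I=n\sum_{\mathcal C(I)}\theta_Q^2w(Q).$$
Then $2^{-r}v(\mathcal F_{\lambda,r})=2^j\sum_I|I|a_I$ and $\sum_Ib_I\le1$. Also $a_I\le e_{j+r}$ on $I$.

At most $2^{r/2}$ intervals satisfy $b_I>2^{-r/2}$, so their union $H$ has $2^j|H|\le2^{-r/2}$. By Hölder's inequality, they contribute at most
$$2^j\int_He_{j+r}\le C2^{-r(1-1/q)/2}\mathcal M_qe_{j+r}(x).$$

Suppose now that $b_I\le2^{-r/2}$. Let $\widetilde I$ be the interval $k=k_r$ levels above $I$. For $\widetilde Q\in\mathcal C(\widetilde I)$, set
$$\tilde\theta_{\widetilde Q}=2^{ks}\max\{\theta_Q:\ Q\in\mathcal C(I),\ Q\subset\widetilde Q\}\le(2^k\ell)^s .$$
By (3.3), $n\sum\tilde\theta_{\widetilde Q}^2w(\widetilde Q)\le2^{k(2s+D)}b_I\le1$. So $\tilde\theta$ is feasible for $\mathcal C(\widetilde I)$. Each $\widetilde Q$ contains $2^k$ squares of $\mathcal C(I)$, whence
$$a_I\le2^{-ks}\,2^k\ell\sum\tilde\theta_{\widetilde Q}\le2^{-ks}e_{j+r-k}\quad\text{on } I.$$
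These intervals contribute at most $C2^{-k_rs}\mathcal M_qe_{j+r-k_r}(x)$, which proves the lemma. $\square$

*Upper bound for the risk.* Let $\gamma=\max(p,2)$ and $\omega_\lambda=(\mathbb E|\hat c_\lambda-c_\lambda|^\gamma)^{1/\gamma}$. Apply Lemma 2.1, and then the Jensen and Minkowski inequalities at each $x$. For $l\le m$, this gives
$$\big(\mathbb E\|\hat A^{(l)}-A^{(l)}\|_p^p\big)^{1/p}\le C\Big\|\Big(\sum_\lambda4^{j(\lambda)m}\omega_\lambda^2\mathbf 1_{I_\lambda}\Big)^{1/2}\Big\|_p .$$
We insert Proposition 3.1 and Lemma 4.1. Both $j+r$ and $j+r-k_r$ are at least $j$. After shifting the level index and using (4.5), the right side is at most
$$C\sum_{r\ge0}2^{-\eta r}\Big\|\Big(\sum_j\big(\mathcal M_q(2^{jm}e_j)\big)^2\Big)^{1/2}\Big\|_p\le CR_n .$$
The same bound holds for $\hat B^{(l)}$, and hence for $\int\hat B$.

By Lemma 3.1, truncation does not increase any of these errors. The rational expressions giving $\varphi^{(m)}$ and $h^{(m)}$ are Lipschitz on the box of truncated values. Both upper bounds follow.

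*Lower bound: the hypotheses.* For $j\ge\tau$, define $e_j^+$ and $e_j^-$ like $e_j$, using only the squares in the upper or the lower half of $S$. Put
$$R_n^\pm=\Big\|\Big(\sum_{j\ge\tau}4^{jm}(e_j^\pm)^2\Big)^{1/2}\Big\|_p .$$
We have $e_j\le e_j^++e_j^-$, and $e_j\asymp n^{-1/2}$ for $j\le\tau$. Therefore $R_n\le C\max(R_n^+,R_n^-)$. Replacing $y$ by $1-y$ if necessary, we assume that $R_n^+\ge R_n^-$.

In each upper half-column, take a maximizer $(\theta_Q)$ of (2.1). Let $\beta\ge0$ be smooth, compactly supported in $(0,1)$, and of integral $1$. For a wavelet index $\lambda$ of level $j$, put
$$\beta_\lambda(y)=\sum_{Q=I_\lambda\times J,\ J\subset[1/2,1]}\theta_Q\,\beta\big(2^j(y-\inf J)\big).$$
Then $\int\beta_\lambda$ is the value of $e_j^+$ on $I_\lambda$. For a finite set $\Lambda$ of wavelet indices and $\varepsilon\in\{-1,0,1\}^\Lambda$, define
$$g_\varepsilon(x,y)=\frac32-y+\delta\sum_{\lambda\in\Lambda}\varepsilon_\lambda\psi_\lambda(x)\beta_\lambda(y).$$
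This function has integral $1$.

The part of the sum at level $j$ is bounded by $C2^{-js}$. Its derivatives of order $\lfloor s\rfloor+1$ are bounded by $C2^{j(\lfloor s\rfloor+1-s)}$. On a square of side $\ell$, use Taylor's formula for the levels with $2^{-j}>\ell$, and the supremum bound for the others. This gives $\|g_\varepsilon\|_{(s)}\le2+C\delta$.

The density $\frac32-y$ has $h=1$ and $\varphi=5/12$. So, for a small $\delta>0$ independent of $\Lambda$ and $n$, every $g_\varepsilon$ belongs to $\mathcal G$, and
$$\tfrac14\le g_\varepsilon\le2,\qquad\tfrac12\le h_\varepsilon\le2,\qquad\varphi_\varepsilon\le\tfrac{11}{24}.$$

*Lower bound: changing one sign.* Fix all coordinates except $\varepsilon_\lambda$, and indicate its value by a subscript $+$, $0$ or $-$. A direct computation gives
$$\varphi_+(x)-\varphi_-(x)=2\delta\,\psi_\lambda(x)\,\frac{h_0(x)}{h_+(x)h_-(x)}\int_0^1\big(y-\varphi_0(x)\big)\beta_\lambda(y)\,dy .$$
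On the support of $\beta_\lambda$ we have $y-\varphi_0(x)\ge1/24$. Multiplying by $2^j\psi_\lambda$ and integrating yields
$$c_\lambda(\varphi_+)-c_\lambda(\varphi_-)\ge c\,\delta\int\beta_\lambda .\tag{4.6}$$

Next, $\mu_\pm\in[\frac14,2]$ and $(\mu_+-\mu_-)^2\le\int w(g_+-g_-)^2$. Since $w(I_\lambda^*\times J)\le Cw(I_\lambda\times J)$,
$$\chi^2(f_+,f_-)\le C\int w(g_+-g_-)^2\le C\delta^2\sum\theta_Q^2w(Q)\le C\delta^2/n,$$
where the sum is over the upper half of $\mathcal C(I_\lambda)$. For $\delta$ small, the laws of the two samples are thus at total variation distance at most $1/2$.

*Lower bound: conclusion.* Let $T$ be an estimator, which we may assume takes values in $\mathbb L^p$. Let $G$ be an $m$-fold primitive of $T$. Denote by $\overline{\mathbb E}$ the expectation when $\varepsilon$ is uniform on $\{-1,1\}^\Lambda$ and the data are generated under $g_\varepsilon$. The two-point testing bound and (4.6) give
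$$\overline{\mathbb E}\,|c_\lambda(G-\varphi_\varepsilon)|\ge c\int\beta_\lambda,\qquad\lambda\in\Lambda .$$
Subtracting a polynomial of degree less than $m$ from $G-\varphi_\varepsilon$ does not change these coefficients. For a suitable polynomial, the resulting Sobolev norm is at most $C\|T-\varphi_\varepsilon^{(m)}\|_p$. Lemma 2.1 and Jensen's inequality then give
$$\overline{\mathbb E}\,\|T-\varphi_\varepsilon^{(m)}\|_p\ge c\,\Big\|\Big(\sum_{\lambda\in\Lambda}4^{j(\lambda)m}\big(\overline{\mathbb E}\,|c_\lambda(G-\varphi_\varepsilon)|\big)^2\mathbf 1_{I_\lambda}\Big)^{1/2}\Big\|_p .$$
Letting $\Lambda$ exhaust the wavelet indices, we get $\sup_{\mathcal G}\mathbb E\|T-\varphi^{(m)}\|_p\ge cR_n^+\ge cR_n$. Jensen's inequality gives the bound for the $p$th power.

For $h^{(m)}$, replace (4.6) by the identity $c_\lambda(h_+)-c_\lambda(h_-)=2\delta\int\beta_\lambda$. $\square$

**Proof of Theorem 3.2.** For a dyadic square $Q$ of side $\ell$, porosity gives
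$$w(Q)\asymp\ell^2\big(\ell+\operatorname{dist}(Q,Z)\big)^a .\tag{4.7}$$
This implies (3.1). We compare the two square functions at a fixed $x$, omitting the values of $t$ for which $L_t=L_t(x)$ vanishes. For $\ell=2^{-j}\le t$, let
$$E(t,\ell)=\min\Big\{L_t\ell^s,\ \Big(\frac{L_t}{n\ell t^a}\Big)^{1/2}\Big\}.$$

*Upper bound for $e_j$.* For a square $Q$ of the column above $x$, let $t_Q$ be the smallest element of $\mathcal T$ that is at least $\min\{1,\ell+\operatorname{dist}(Q,Z)\}$. Then $t_Q\ge\ell$ and $w(Q)\asymp\ell^2t_Q^a$. All of $Q$ is within $t_Q$ of $Z$, so at most $L_t/\ell$ squares have $t_Q=t$. On each such group, use either $\theta_Q\le\ell^s$ or the Cauchy–Schwarz inequality. This gives
$$e_j(x)\le C\sum_{t\ge\ell}E(t,\ell).\tag{4.8}$$

*Lower bound for $e_j$.* Fix $t\ge\ell$. The number $N$ of squares in the column at distance at most $t$ from $Z$ is at least $L_t/\ell$. Each has weight at most $C\ell^2t^a$. Take $\theta_Q=\min\{\ell^s,(CnN\ell^2t^a)^{-1/2}\}$ on these squares and $\theta_Q=0$ elsewhere. This gives
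$$e_j(x)\ge cE(t,\ell).\tag{4.9}$$

*Summation over the levels.* Put $b_t=\min\{t,(nt^aL_t)^{-1/(2s+1)}\}$. Then $F_t(L_t)=L_tb_t^{s-m}$ and, for $\ell\le t$,
$$\ell^{-m}E(t,\ell)=F_t(L_t)\,\Gamma(t,\ell),\qquad\Gamma(t,\ell)=\min\big\{(\ell/b_t)^{s-m},(b_t/\ell)^{m+1/2}\big\}.$$
When $t$ doubles, $t^aL_t$ is multiplied by at least $2^a$. Hence any interval $[b,2b]$ contains $b_t$ for boundedly many $t$, uniformly in $x$ and $n$. The row and column sums of $\Gamma$ are therefore bounded. Schur's test and (4.8) give
$$\sum_j4^{jm}e_j(x)^2\le C\sum_tF_t(L_t)^2 .$$
For the reverse inequality, apply (4.9) with the dyadic $\ell\in(b_t/2,b_t]$. Each $\ell$ is used boundedly many times. Taking $\mathbb L^p$ norms ends the proof. $\square$

**Proof of Corollary 3.1.** A $d$-regular set with $d<2$ is porous. Indeed, suppose that every point of a square of side $\ell$ is within $\epsilon\ell$ of $Z$. Then a ball of radius $C\ell$ contains at least $c\epsilon^{-2}$ disjoint balls of radius $\epsilon\ell$ centred on $Z$. Comparing masses gives $\epsilon^{d-2}\le C$, so $\epsilon$ is bounded below.

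If $\operatorname{dist}(z,Z)>t$, the closed ball of centre $z$ and radius $t$ has no $\sigma$-mass. Otherwise its mass is at most $Ct^d$, and the concentric ball of radius $2t$ has mass at least $ct^d$. Integrating over $z$ in the vertical segment above $x$ and using Fubini's theorem, we get
$$c\,t^{1-d}\nu([x-t,x+t])\le L_t(x)\le C\,t^{1-d}\nu([x-2t,x+2t]).\tag{4.10}$$
The function $F_t$ is increasing and concave, and $F_t(0)=0$. Consequently,
$$F_t(L+L')\le F_t(L)+F_t(L'),\qquad F_t(KL)\le\max(1,K)F_t(L).\tag{4.11}$$

Let $\nu'\in\mathbb L^p$ be the density of $\nu$. By (4.10), $L_t\le Ct^{2-d}\mathcal M\nu'$, and $\mathcal M\nu'\in\mathbb L^p$. By the Lebesgue differentiation theorem, there is a set of positive measure on which $L_t\ge ct^{2-d}$ for all $t\in\mathcal T$. Theorem 3.2 and (4.11) now give
$$R_n^2\asymp\sum_{t\in\mathcal T}F_t(t^{2-d})^2 .$$
Let $t_n=n^{-1/(2s+a+3-d)}$. For $t\le t_n$, we have $F_t(t^{2-d})=t^{s-m+2-d}$. For $t\ge t_n$, it is $n^{-\kappa_0}$ times a fixed power of $t$, and it equals $n^{-\kappa_*}$ at $t_n$. That power is zero exactly when $\kappa_*=\kappa_0$. Summing the two geometric progressions gives the result. $\square$

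**Proof of Theorem 3.3.** On an arc of finite order, $x(u)$ is strictly monotone. The arc is thus a simple regular $\mathcal C^1$ arc, and it is $1$-regular for arc length. The finite union $Z$ is also $1$-regular, hence porous. By Theorems 3.1 and 3.2, it remains to evaluate the expression in Theorem 3.2.

*Reduction to a double sequence.* Consider one arc of order $k$, and put $\alpha=1-1/k$ and $\xi=|x-x(0)|$. The projection of the arc is an interval with endpoint $x(0)$. On it, the projected arc length has density $\asymp\xi^{-\alpha}$. By (4.10), the sections for this arc satisfy
$$L_t(x)\le C\,t\max(t,\xi)^{-\alpha},$$
and the reverse inequality holds on the projection, with another constant.

The right side increases with $k$ and decreases with $\xi$. For a union of arcs, $L_t$ lies between the maximum and the sum of the individual sections. By (4.11), only the largest order matters, and
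$$R_n^p\asymp\int_0^1\Big(\sum_{t\in\mathcal T}F_t\big(t\max(t,\xi)^{-\alpha}\big)^2\Big)^{p/2}d\xi\asymp\sum_{l\ge0}2^{-l}\Big(\sum_{i\ge0}F_{i,l}^2\Big)^{p/2}.$$
Here $F_{i,l}$ is the value of $F_t(t\max(t,\xi)^{-\alpha})$ at $t=2^{-i}$ and $\xi=2^{-l}$.

For $i<l$ we have $F_{i,l}=F_{i,i}$, and so
$$2^{-l/p}\Big(\sum_{i<l}F_{i,l}^2\Big)^{1/2}\le\sum_{i<l}2^{-(l-i)/p}\,2^{-i/p}F_{i,i}.$$
By Young's convolution inequality, these terms are dominated by the diagonal ones. With $N=\log_2n$, we arrive at
$$R_n^p\asymp\sum_{l\ge0}\Big(\sum_{i\ge l}4^{-\Theta(i,l)}\Big)^{p/2},\tag{4.12}$$
where
$$\Theta(i,l)=\frac lp+i-\alpha l+(s-m)\max\Big\{i,\ \frac{N-(a+1)i+\alpha l}{2s+1}\Big\}.$$

*Minimization of $\Theta$.* On the real cone $0\le l\le i$, the function $\Theta$ is convex and piecewise affine. It is affine on the triangle cut out by $(2s+a+2)i-\alpha l\le N$. The vertices of this triangle are
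$$P_0=(0,0),\qquad P_1=\frac N{2s+a+2}\,(1,0),\qquad P_2=\frac N{2s+a+2-\alpha}\,(1,1).$$
The values of $\Theta$ there are $\kappa_0N$, $\kappa_1N$ and $\kappa_2N$. Outside the triangle, $\Theta$ is a positive linear form, so it increases strictly along rays from the origin.

Thus $\min\Theta=\kappa N$. The set $\Phi$ of minimizers is the face spanned by the vertices $P_b$ with $\kappa_b=\kappa$. Since $\Theta$ is convex and piecewise affine,
$$\Theta(i,l)-\kappa N\asymp\operatorname{dist}((i,l),\Phi)$$
on the cone. The constants do not depend on $N$, because $\Theta$ is homogeneous in $(i,l,N)$.

*Summation.* The terms of (4.12) decay geometrically away from $\Phi$. There are four cases.

- If $\Phi$ is a vertex, then $R_n\asymp n^{-\kappa}$.
- If $\Phi=[P_0,P_1]$, there are $\asymp N$ leading terms, in the row $l=0$. Then $R_n\asymp n^{-\kappa}N^{1/2}$.
- If $\Phi=[P_0,P_2]$ or $[P_1,P_2]$, there are $\asymp N$ rows with boundedly many leading terms each. Then $R_n\asymp n^{-\kappa}N^{1/p}$.
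- If $\Phi$ is the whole triangle, there are $\asymp N$ rows with $\asymp N$ leading terms each. Then $R_n\asymp n^{-\kappa}N^{1/2+1/p}$.

In every case, $R_n\asymp n^{-\kappa}(\log n)^\rho$. $\square$
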